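\documentclass[12pt, english]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\SO}{SO}

\title[A short proof of orbit recovery over $\SO(3)$]{A short proof of orbit recovery over $\SO(3)$ from the non-uniform second moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a three-dimensional band-limited signal that is observed after random rotations with an unknown, non-uniform distribution. A theorem of Bendory, Edidin, Katz, Kreymer, and Sharon states that if the distribution has invertible Fourier coefficients, then two moments determine a generic signal on at least three radial shells, together with the low frequencies of the distribution, up to a global rotation. We give a one-page proof. It uses no Clebsch--Gordan coefficients, and its only rank computation is the observation that monomials span the polynomials on the sphere. The proof needs just two shells, which is the best bound valid for all band limits. The same method covers in-plane uniform distributions, with three shells instead of four.
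\end{abstract}

\maketitle

\section{Introduction}

We consider the task of reconstructing a 3-D signal when every available copy of it has been rotated at random and corrupted by noise. The data are
\begin{equation}\label{eq:samples}
y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
Here $x$ is a real-valued function on $R$ concentric spheres with angular band limit $L$, the unobserved rotations $g_i$ have an unknown density $\rho$ on $\SO(3)$, and the $\varepsilon_i$ are independent Gaussian errors of variance $\sigma^2$. A rotation of $x$ can be absorbed into $\rho$, so the most one can hope to find is the orbit of the pair $(\rho,x)$. The model is an instance of \emph{orbit recovery}, or \emph{multi-reference alignment}. It idealizes subtomogram averaging in cryo-electron tomography, and it is the model of cryo-electron microscopy (cryo-EM) with the projection removed~\cite{bandeira}.

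\vspace{5pt}\textbf{The method of moments and sample complexity.}
At high noise, the number of samples needed grows like $\sigma^{2d}$, where $d$ is the number of moments required to identify the orbit~\cite{abbe-channel,bandeira}. Uniformly distributed rotations call for the third moment~\cite{bandeira,spherical,edidin-satriano}. That a non-uniform distribution can bring $d$ down to two was shown for cyclic shifts in~\cite{abbe-aperiodic} and for $\SO(2)$ in~\cite{drozatz}. The corresponding theorem for $\SO(3)$, with $R\geq3$ shells, is due to Bendory, Edidin, Katz, Kreymer, and Sharon~\cite[Theorem~3.1]{source}.

Their proof uses frequency marching: the bands are recovered one at a time, a strategy proposed for $\SO(3)$ in~\cite{bandeira} and studied further in~\cite{liu-moitra}. The difficulty is to show that the linear system met at each band has full rank. In~\cite{source}, this system is written in Clebsch--Gordan coordinates and analyzed over a field of rational functions. The argument follows~\cite[Proposition~4.1]{spherical}, which also underlies the recent work~\cite{cryo}. We know of no other proof of the theorem.

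\vspace{5pt}\textbf{Contribution.}
We replace the rank analysis by an explicit basis. Combine two shells into one complex harmonic polynomial $f_j$ in each band $j$. The moments record how averaging over $\rho$ acts on the products and Poisson brackets of the $f_j$ and their conjugates. Now take $f_j=w^j$, where $(w,z)\in\mathbb{C}\times\R$ are coordinates on $\R^3$. The products and brackets become the monomials $w^j\bar w^k$ and $zw^j\bar w^k$, and these span the polynomials on the sphere because $z^2=1-w\bar w$ there. This is the entire rank computation. Moreover, since only two shells are used, the reflection ambiguity that must be removed in~\cite{source} does not arise.

The result is also stronger. It holds for $R\geq2$, and the set of good signals is explicit and independent of $\rho$. A variant of the argument proves the companion theorem on in-plane uniform distributions~\cite[Theorem~3.2]{source} for $R\geq3$ rather than $R\geq4$. The question of whether these two bounds could be lowered was raised in~\cite[Remark~3.4]{source}.

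Several ingredients are not new. The induction on the band, started from a Gram matrix, comes from~\cite{bandeira,source}. Certifying a generic rank at one special point is a standard device. It is applied to Jacobians of moment maps in~\cite{fan}, and it is suggested in~\cite[Remark~4.3]{spherical}, where the Clebsch--Gordan coefficients of $\SO(n)$ are named as the obstacle. Products and Poisson brackets of spherical harmonics are classical; see~\cite{deturck,gotay} for related bracket computations made for other purposes.

\vspace{5pt}\textbf{Paper organization.}
Section~\ref{sec:background} recalls harmonic polynomials and describes the moments through an averaging operator. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:open} records two remaining questions.

\section{Background}\label{sec:background}

\subsection{Harmonic analysis on the sphere}
Let $H_\ell$ be the space of complex-valued harmonic polynomials in $p=(p_1,p_2,p_3)\in\R^3$ that are homogeneous of degree $\ell$. Rotations act by $(g\cdot f)(p)=f(g^{-1}p)$. We use the following textbook facts~\cite[Chapter~5]{axler}. The space $H_\ell$ has dimension $2\ell+1$. As spaces of functions on $S^2$, the $H_\ell$ are mutually orthogonal, and
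\[
P_\ell=H_0\oplus\cdots\oplus H_\ell
\]
consists of the restrictions to $S^2$ of all polynomials of degree at most $\ell$. In particular, $\dim P_\ell=(\ell+1)^2$.

Three bilinear operations on polynomials evidently commute with rotations:
\[
fh,\qquad \nabla f\cdot\nabla h,\qquad \{f,h\}=\det(p,\nabla f,\nabla h).
\]
The last is the \emph{Poisson bracket}. Its values on $S^2$ depend only on those of $f$ and $h$, since the radial parts of the gradients drop out, and it maps $P_j\times P_k$ to $P_{j+k-1}$. For $w=p_1+\ii p_2$ and $z=p_3$, we have on $S^2$
\begin{equation}\label{eq:wz}
w\bar w+z^2=1,\qquad \{w,\bar w\}=-2\ii z,\qquad \{w,z\}=\ii w .
\end{equation}

\subsection{Signal and distribution models}
The models are those of~\cite{source}. A \emph{signal} $x$ is a family of real-valued harmonics $x^\ell[s]\in H_\ell$, indexed by the band $0\leq\ell\leq L$ and the shell $1\leq s\leq R$. Signals form a real vector space $V_L$. A property is \emph{generic} if it holds on a non-empty Zariski open set; a finite intersection of such sets is again non-empty and open.

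A \emph{distribution} is a probability density $\rho\in L^2(\SO(3))$ with respect to the normalized Haar measure. Its Fourier coefficients are the operators
\begin{equation}\label{eq:fourier}
\hrho(H_\ell)f=\int\rho(g)\,(g^{-1}\cdot f)\,dg,\qquad f\in H_\ell ,
\end{equation}
and $\rho_L$ is its Fourier series truncated at band $L$. We work with the \emph{averaging operator}
\[
T_\rho f=\int\rho(g)\,(g\cdot f)\,dg .
\]
It fixes the constants and acts on $H_\ell$ as $\hrho(H_\ell)^*$. Thus $\rho_L=\rho'_L$ if and only if $T_\rho=T_{\rho'}$ on $P_L$.

\subsection{Moments as averages}
The first two moments are
\[
M_1(\rho,x)=\int\rho(g)\,(g\cdot x)\,dg,\qquad M_2(\rho,x)=\int\rho(g)\,(g\cdot x)^{\otimes2}\,dg .
\]
They are unchanged by a \emph{global rotation}, which replaces $x$ by $g_0\cdot x$ and $\rho(g)$ by $\rho(gg_0)$. We say that they \emph{determine $(\rho_L,x)$ up to a global rotation} if every pair $(\rho',x')$ with the same two moments satisfies $(\rho'_L,x')=(\rho_L,x)$ after a global rotation. Nothing is assumed about the competing pair $(\rho',x')$.

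\begin{lemma}\label{lem:moments}
Suppose that $(\rho,x)$ and $(\rho',x')$ have the same first two moments, and let $F\colon V_L\to P_\ell$ be a polynomial map of degree at most two. Then
\begin{equation}\label{eq:averages}
\int\rho(g)F(g\cdot x)\,dg=\int\rho'(g)F(g\cdot x')\,dg .
\end{equation}
In particular, if $F$ commutes with rotations, then $T_\rho F(x)=T_{\rho'}F(x')$.
\end{lemma}

\begin{proof}
The value $F(y)$ is an affine function of $(y,y\otimes y)$, so each side of~\eqref{eq:averages} is that affine function evaluated at $(M_1,M_2)$.
\end{proof}

\section{Main results}\label{sec:main}

We state one theorem for distributions with invertible Fourier coefficients and one for in-plane uniform distributions. Their proofs occupy Sections~\ref{sec:proof-main} and~\ref{sec:proof-inplane}. The first moment contains the band $\ell=0$ of the signal, so both are trivial for $L=0$, and we assume $L\geq1$ throughout.

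\subsection{Statement of the results}
The case $R\geq3$ of the first theorem is~\cite[Theorem~3.1]{source}.

\begin{theorem}\label{thm:main}
Let $R\geq2$, and let $x\in V_L$ be generic. For every distribution $\rho$ such that $\hrho(H_0),\ldots,\hrho(H_L)$ are invertible, the moments $M_1(\rho,x)$ and $M_2(\rho,x)$ determine $(\rho_L,x)$ up to a global rotation.
\end{theorem}

The distributions of cryo-EM do not meet this hypothesis. They are \emph{in-plane uniform}: in the basis of spherical harmonics $Y_\ell^m$, only the column $m=0$ of $\hrho(H_\ell)$ can be non-zero.\footnote{This is the form of the condition used in the statement and proof of~\cite[Theorem~3.2]{source}. With the convention~\eqref{eq:fourier}, it means that $\rho(hg)=\rho(g)$ for all rotations $h$ about the $z$-axis. The condition $\rho(gh)=\rho(g)$ printed in~\cite{source} should be read in this way. Taken literally, it would make both moments insensitive to negating all signal coefficients of order $m=\pm2$.} That column is the real-valued harmonic
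\[
a_\ell=\hrho(H_\ell)Y_\ell^0\in H_\ell .
\]
The case $R\geq4$ of the second theorem is~\cite[Theorem~3.2]{source}.

\begin{theorem}\label{thm:inplane}
Let $R\geq3$, and let $\rho$ be an in-plane uniform distribution for which $a=(a_1,\ldots,a_L)$ is generic. Then, for generic $x\in V_L$, the moments $M_1(\rho,x)$ and $M_2(\rho,x)$ determine $(\rho_L,x)$ up to a global rotation.
\end{theorem}

In Theorem~\ref{thm:inplane}, as in~\cite{source}, the open set of signals may depend on $a$.

\begin{remark}[Optimality of two shells]\label{rem:optimal}
Theorem~\ref{thm:main} fails for $R=L=1$. In that case $x$ is fixed by the group $K$ of rotations about some axis, so replacing $\rho$ by $\rho'(g)=\int_K\rho(gk)\,dk$ changes no moment. However, $\hrho'(H_1)$ has rank at most one, while $\hrho(H_1)$ has rank three.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
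We combine the first two shells by setting
\[
f_0=1,\qquad f_j=x^j[1]+\ii\,x^j[2]\in H_j\quad(1\leq j\leq L).
\]
The only genericity we need is the conclusion of the next lemma.

\begin{lemma}\label{lem:basis}
For generic $x$ and all $1\leq\ell\leq L$, the functions
\begin{equation}\label{eq:basis}
f_j\bar f_k\quad(j+k\leq\ell),\qquad\quad \{f_{j+1},\bar f_{k+1}\}\quad(j+k\leq\ell-1),
\end{equation}
where $j,k\geq0$, form a basis of $P_\ell$.
\end{lemma}

\begin{proof}
These are $\binom{\ell+2}{2}+\binom{\ell+1}{2}=(\ell+1)^2$ elements of $P_\ell$. Their determinant in a fixed basis is a polynomial in $x$, so it suffices to find one signal for which they span. Take $x^j[1]=\operatorname{Re}w^j$ and $x^j[2]=\operatorname{Im}w^j$, which are harmonic. Then $f_j=w^j$, and by~\eqref{eq:wz} and the chain rule,
\[
f_j\bar f_k=w^j\bar w^k,\qquad \{f_{j+1},\bar f_{k+1}\}=-2\ii(j+1)(k+1)\,z\,w^j\bar w^k .
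\]
Up to non-zero factors, these are all the monomials in $w,\bar w,z$ of degree at most $\ell$ that are not divisible by $z^2$. They span $P_\ell$, since $z^2=1-w\bar w$ on $S^2$.
\end{proof}

Fix $x$ as in Lemma~\ref{lem:basis}, and let $(\rho',x')$ have the same first two moments as $(\rho,x)$. Write $T=T_\rho$, and mark with a prime every object attached to $(\rho',x')$. We show by induction that, after a global rotation, $f'_\ell=f_\ell$ and $T'=T$ on $P_\ell$ for all $\ell\leq L$.

\medskip\noindent\textbf{Base case.}
Write $f_1(p)=(u+\ii v)\cdot p$, so that $u=\nabla x^1[1]$ and $v=\nabla x^1[2]$. These vectors are linearly independent, because $f_1$ and $\bar f_1$ belong to the basis~\eqref{eq:basis}. The numbers $u\cdot u$, $u\cdot v$, and $v\cdot v$ are rotation-invariant quadratic functions of $x$. By Lemma~\ref{lem:moments}, the pairs $(u,v)$ and $(u',v')$ therefore have the same Gram matrix. Two such pairs in $\R^3$ differ by a rotation, so we may rotate $(\rho',x')$ and assume that $f'_1=f_1$.

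\medskip\noindent\textbf{Induction step.}
Suppose that $f'_j=f_j$ for all $j\leq\ell$, where $1\leq\ell\leq L$. Each function in~\eqref{eq:basis} has the form $F(x)$, where $F$ has degree at most two and commutes with rotations. It involves only $f_0,\ldots,f_\ell$, so $F(x')=F(x)$. By Lemma~\ref{lem:moments}, $T$ and $T'$ agree on this basis, and hence
\begin{equation}\label{eq:T}
T'=T\quad\text{on }P_\ell .
\end{equation}

If $\ell<L$, put $\delta=f_{\ell+1}-f'_{\ell+1}$, and apply Lemma~\ref{lem:moments} to the directional derivative
\[
F(x)=\nabla x^1[1]\cdot\nabla f_{\ell+1}=\partial_uf_{\ell+1}\in H_\ell .
\]
In view of~\eqref{eq:T} and $u'=u$, we get $T(\partial_u\delta)=0$. Since $T$ is invertible on $H_\ell$, it follows that $\partial_u\delta=0$, and likewise $\partial_v\delta=0$. Thus $\delta=c\,(\nu\cdot p)^{\ell+1}$, where $\nu$ is a unit vector normal to $u$ and $v$. The Laplacian of this polynomial is $c\,\ell(\ell+1)(\nu\cdot p)^{\ell-1}$, and $\delta$ is harmonic, so $c=0$. Hence $f'_{\ell+1}=f_{\ell+1}$.

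\medskip
The induction ends with $T'=T$ on $P_L$, that is, $\rho'_L=\rho_L$. The first moment now gives $Tx^\ell[s]=Tx'^{\ell}[s]$ for every band and shell. As $T$ is invertible on $P_L$, we conclude that $x'=x$. \qed

\begin{remark}[Comparison with the original rank argument]
Lemma~\ref{lem:basis} takes the place of~\cite[Lemma~3.5]{source}, and it avoids two points at which the proof given there needs further justification. That proof treats the rows of its coefficient matrix as depending on separate variables, although different rows share factors. It also counts rows coming from $H_0\otimes H_\ell$, which involve the signal band that has yet to be recovered.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:inplane}}\label{sec:proof-inplane}
The operator $T$ can no longer be inverted. Instead, a third shell lets us find $T$ on $P_\ell$ before the signal band $\ell$ is known, and that band is then identified by its inner products with known functions. We keep the notation $f_j$, and recall that on $S^2$ the zonal harmonic $Y_k^0$ is a real polynomial $q_k(z)$ of degree exactly $k$.

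\begin{lemma}\label{lem:inplane}
For a generic pair $(a,x)$, the harmonics $x^1[1]$, $x^1[2]$, $a_1$ span $H_1$, and the following hold for $2\leq\ell\leq L$.
\begin{enumerate}
\item[(i)] The family~\eqref{eq:basis} remains a basis of $P_\ell$ when its four members involving $f_\ell$ or $\bar f_\ell$ are replaced by $f_1f_{\ell-1}$, $x^1[3]f_{\ell-1}$, and their conjugates.
\item[(ii)] The space $P_\ell$ is spanned by $P_{\ell-1}$ together with the functions
\begin{equation}\label{eq:tests}
f_0a_\ell,\qquad \{f_j,a_{\ell+1-j}\}\quad(1\leq j<\ell),\qquad f_{\ell-1}a_1,
\end{equation}
and their conjugates.
\end{enumerate}
\end{lemma}

\begin{proof}
Each condition is Zariski open on the vector space of all pairs $(a,x)$, so one example for each is enough. The condition on $H_1$ is clear. For the others, take $f_j=w^j$, $x^1[3]=z$, $a_1=w+\bar w$, and $a_k=Y_k^0$ for $k\geq2$.

In (i), both the old and the new four functions are non-zero multiples of $w^\ell$, $zw^{\ell-1}$, and their conjugates. In (ii), by~\eqref{eq:wz}, the functions~\eqref{eq:tests} are
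\[
q_\ell(z),\qquad \ii j\,w^j\,\frac{dq_{\ell+1-j}}{dz}\quad(1\leq j<\ell),\qquad w^\ell+w^{\ell-2}(1-z^2).
\]
Modulo $P_{\ell-1}$, the first two kinds give $w^jz^{\ell-j}$ for $0\leq j<\ell$, and the last then gives $w^\ell$. These monomials and their conjugates span $P_\ell$ modulo $P_{\ell-1}$, since $w\bar w=1-z^2$.
\end{proof}

Lemmas~\ref{lem:basis} and~\ref{lem:inplane} hold wherever some non-zero polynomial $D(a,x)$ does not vanish. For generic $a$, the polynomial $D(a,\cdot)$ is non-zero, so they hold for generic $x$. Fix such a pair, and let $(\rho',x')$ have the same first two moments as $(\rho,x)$.

Write $\langle f,h\rangle=\int_{S^2}fh$, and let $B$ denote either the product or the bracket. The scalar function $F(x)=\langle x^\ell[s],B(f_j,Y_k^0)\rangle$ has degree at most two, and
\[
F(g\cdot x)=\langle x^\ell[s],B(f_j,g^{-1}\cdot Y_k^0)\rangle .
\]
By~\eqref{eq:fourier} and~\eqref{eq:averages}, we obtain
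\begin{equation}\label{eq:pairing}
\langle x^\ell[s],B(f_j,a_k)\rangle=\langle x'^{\ell}[s],B(f'_j,a'_k)\rangle .
\end{equation}

\medskip\noindent\textbf{Base case.}
The signals agree in band $0$. As in Section~\ref{sec:proof-main}, we may assume that $f'_1=f_1$, and then $T'=T$ on $P_1$; neither step used invertibility. In particular, $a'_1=a_1$. For any shell $s$, the difference $x^1[s]-x'^{1}[s]$ is orthogonal to $a_1=f_0a_1$ by~\eqref{eq:pairing}. It is orthogonal to $x^1[1]$ and $x^1[2]$ by Lemma~\ref{lem:moments}, applied to the invariants $\langle x^1[s],x^1[t]\rangle$ for $t=1,2$. These three harmonics span $H_1$, so the signals agree in band $1$.

\medskip\noindent\textbf{Induction step.}
Suppose that the signals agree in all bands below $\ell$, where $2\leq\ell\leq L$. The basis in Lemma~\ref{lem:inplane}(i) involves only those bands, so Lemma~\ref{lem:moments} gives $T'=T$ on $P_\ell$. Hence $a'_k=a_k$ for $k\leq\ell$. By~\eqref{eq:pairing}, the real-valued harmonic $\delta=x^\ell[s]-x'^{\ell}[s]$ is orthogonal to the functions~\eqref{eq:tests} and to their conjugates. It lies in $H_\ell$, so it is orthogonal to $P_{\ell-1}$ as well. Lemma~\ref{lem:inplane}(ii) now forces $\delta=0$. On reaching band $L$, we have $(\rho'_L,x')=(\rho_L,x)$. \qed

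\section{Can fewer shells suffice?}\label{sec:open}
The obstruction in Remark~\ref{rem:optimal} concerns the band limit $L=1$, and it leaves open whether a single shell is enough when $L$ is large. We also do not know whether Theorem~\ref{thm:inplane} holds with two shells. In both cases our induction is blocked in the lowest bands. A single vector in $H_1$ does not fix the global rotation, and the products of two linear forms are too few to determine the averaging operator on $H_2$.

\end{document}
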